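# The Exact Price of Reserved Capacity in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization under a knapsack constraint *with reserved capacity*. The optimum has capacity $1$, the algorithm may use only $\beta<1$, and each element has size at most $\delta\le\beta$. Kulik, Sarpatwar, Schieber and Shachnai introduced this problem as the core of their algorithm for generalized assignment with groups. They obtained the optimal ratio $\frac13$ for $\beta=\delta=\frac12$.

We determine the approximation threshold for all fixed rational $\beta$ and $\delta$. It is the minimum of three explicit expressions. Exceeding it by a constant requires superpolynomially many value queries, and is NP-hard for coverage functions. A deterministic polynomial time algorithm comes within any $\varepsilon>0$ of it.

With half the capacity, the threshold is $\frac13$ for every $\delta>\frac14$, and it jumps to $1-e^{-1/2}$ at $\delta=\frac14$. For $\delta=\beta\ge\frac23$, a single large element and a hard coverage instance together force a ratio strictly lower than the thresholds caused by indivisibility or by coverage alone.

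## 1 Introduction

A packing algorithm often has to leave some capacity unused so that a later step can succeed. One example is Group GAP. Here items are packed into $m$ unit bins, the profit of an item depends on its bin, and a group of items earns its profit only if it is packed entirely. For groups of size at most $m/2$, Kulik, Sarpatwar, Schieber and Shachnai [8] gave a $\frac16$-approximation in two steps. The first selects groups of total size at most $m/2$ by maximizing a submodular function, and loses a factor of $3$. The second uses the reserved half to pack these groups, and loses a factor of $2$.

We ask how far the first step can be improved, for any reserve and any bound on the sizes. Fix rationals $0<\delta\le\beta<1$. An instance of $\mathrm{RC}(\beta,\delta)$ consists of a set $\Omega$ of $n$ elements with sizes $0<s_i\le\delta$, and a value oracle for a non-negative monotone submodular function $f$ on $\Omega$. Write $s(S)=\sum_{i\in S}s_i$ and
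$$\mathrm{OPT}=\max\{f(S): s(S)\le1\}.$$
A *$\rho$-approximation* returns a set $R$ with $s(R)\le\beta$ and $f(R)\ge\rho\cdot\mathrm{OPT}$. Elements of size zero can be taken at the outset, so we exclude them.

### 1.1 Prior Work

With no reserve, Sviridenko [12] achieves $1-e^{-1}$, building on [7]. This is optimal in the oracle model [11], and for coverage functions unless P = NP [1].

The paper [8] gives a $\frac13$-approximation for $\mathrm{RC}(\frac12,\frac12)$ and notes that this ratio is tight. It asks about other classes of instances, and conjectures that for $\beta=\frac12$ the ratio tends to $1-e^{-1/2}$ as $\delta\to0$.

Feldman and Kuhnle [3] study bicriteria submodular maximization, where the budget is scaled by $\beta$. For monotone functions they establish the tradeoff $1-e^{-\beta}$ for fractional solutions. Their rounding procedures for a knapsack either increase the budget or require $\beta\ge1$, so they do not settle the integral problem for $\beta<1$. For linear objectives, Monaci and Pferschy [10] determine the worst-case loss in a related model, where the sizes of a bounded number of items may grow.

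### 1.2 Contribution and Techniques

Let $k=\lfloor\beta/\delta\rfloor$, and let $n_j=\lceil (j+1)/\beta\rceil-1$ be the largest integer below $(j+1)/\beta$. Define
$$
\rho_1=1-e^{-\beta},\qquad
\rho_2=\min_{j\ge k}\frac{j}{n_j},\qquad
\rho_3=\frac{1-e^{-\beta/(1-\delta)}}{1-e^{-\beta/(1-\delta)}+e^{-(\beta-\delta)/(1-\delta)}},
$$
and let
$$\rho(\beta,\delta)=\min\{\rho_1,\rho_2,\rho_3\}.$$
The minimum defining $\rho_2$ exists, since $j/n_j<\beta$ and $j/n_j\to\beta$.

**Theorem 1.** *Fix rationals $0<\delta\le\beta<1$ and $\varepsilon>0$, and let $\rho=\rho(\beta,\delta)$.*

*(a) No randomized algorithm for $\mathrm{RC}(\beta,\delta)$ making at most $2^{n^{1/4}}$ value queries has expected ratio $\rho+\varepsilon$.*

*(b) Unless P = NP, there is no polynomial time $(\rho+\varepsilon)$-approximation, even for explicitly given coverage functions.*

*(c) There is a deterministic polynomial time $(\rho-\varepsilon)$-approximation. If $\delta\le\beta/2$ and $\rho_2>\rho_1$, the ratio $\rho$ itself is achieved.*

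The three terms come from three examples. The term $\rho_1$ comes from a coverage instance with tiny elements, and $\rho_2$ from equal elements that fit the reduced capacity badly. The term $\rho_3$ comes from one element of size $\delta$ competing with a coverage instance. The theorem says that no other instance is harder.

The limit conjectured in [8] follows from the standard greedy analysis. Theorem 1 gives the whole dependence on $\delta$, which turns out to be a single step.

**Corollary 2 (half the capacity).** *We have $\rho(\frac12,\delta)=\frac13$ for $\frac14<\delta\le\frac12$, and $\rho(\frac12,\delta)=1-e^{-1/2}$ for $\delta\le\frac14$. The latter ratio is achieved exactly in polynomial time.*

The weakest meaningful assumption on sizes is that each element fits in the reduced capacity.

**Corollary 3 (arbitrary reserve).**
$$
\rho(\beta,\beta)=
\begin{cases}
\dfrac1{\lceil2/\beta\rceil-1}&\text{if }\beta<\frac23,\\[3mm]
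\dfrac{1-e^{-\beta/(1-\beta)}}{2-e^{-\beta/(1-\beta)}}&\text{if }\frac23\le\beta<1.
\end{cases}
$$

For example, let $\beta=\delta=\frac23$. A solution of value $\mathrm{OPT}/2$ always exists, and for tiny elements the threshold is $1-e^{-2/3}\approx0.487$. Yet the true threshold is about $0.464$.

The lower bounds hold for the functions that actually arise in [8].

**Corollary 4.** *Consider Group GAP with groups of size at most $\delta m$. Unless P = NP, no polynomial time algorithm that packs total size at most $\beta m$ achieves ratio $\rho(\beta,\delta)+\varepsilon$ against the unrestricted optimum. This holds even if all items have size $1$, and in that case ratio $\rho(\beta,\delta)-\varepsilon$ is achievable.*

Our lower bounds use known hard instances for maximum coverage as a building block. Our algorithm is that of [8], with a larger enumeration. Most of the work lies in proving that the three examples are the worst ones. We first bound the fractional bin packing number of any set of items in terms of its volume. We then rebalance the fractional packing so that it leaves enough room for the greedy phase. The corollaries are proved in the Appendix.

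## 2 Lower Bounds

In this section we prove parts (a) and (b) of Theorem 1. We use two forms of the hardness of coverage. The first is due to Feige, Lovász and Tetali [2], based on [1].

**Lemma 5 ([2]).** *For all $c,\eta>0$, given a set system and an integer $t$, it is NP-hard to distinguish between the following cases.*

- *Some $t$ sets cover all the points.*
- *For every $x\le ct$, any $x$ sets cover at most a $1-(1-1/t)^x+\eta$ fraction of the points.*

We may assume that $t$ exceeds any given constant, since otherwise exhaustive search applies. The second form is a hidden-set construction in the style of [11, 9]. We give its proof in the Appendix.

**Lemma 6.** *Fix $\eta\in(0,1)$. For every large $t$ there is a distribution over monotone submodular functions $g:2^U\to[0,1]$, with $|U|=t^3$, such that each $g$ has value $1-\eta$ on some $t$-element set, and the following holds. Any randomized algorithm making at most $2^t$ queries outputs, with probability $1-o(1)$, a set $S$ with $g(S)\le1-(1-1/t)^{|S|}$.*

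**Proof of Theorem 1(a),(b).** We show that each of the three terms bounds the ratio.

*The bound $\rho_2$.* Let $j\ge k$. Then $\beta/(j+1)<\delta$ and $n_j\beta/(j+1)<1$. Take $n_j$ elements of a common rational size slightly above $\beta/(j+1)$, and let $f(S)=|S|$. All the elements fit in capacity $1$, but at most $j$ fit in capacity $\beta$. So no algorithm exceeds $j/n_j$.

*The bounds $\rho_1$ and $\rho_3$.* For $\gamma\in\{0,\delta\}$, set
$$y=\frac{\beta-\gamma}{1-\gamma},\qquad y'=\frac{\beta}{1-\gamma},\qquad \omega=e^{-y}-e^{-y'}.$$
Let $g$ be a function from Lemma 6, or the fraction of points covered in an instance of Lemma 5 with $c=\max\{1,y'\}$. Call its ground set $U$. Give each element of $U$ size $(1-\gamma)/t$, which is at most $\delta$ for large $t$.

If $\gamma=\delta$, add an element $z$ of size $\delta$, whose value $\tilde\omega>0$ is a rational within $\eta$ of $\omega$. If $\gamma=0$, then $\omega=0$ and we add nothing. Define
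$$f(S)=g(S\cap U)+\tilde\omega\cdot\mathbf 1[z\in S].$$
In the oracle case, and in the first case of Lemma 5, we have $\mathrm{OPT}\ge1+\omega-2\eta$.

Now suppose that $s(S)\le\beta$ and $g(S\cap U)\le1-(1-1/t)^{|S\cap U|}+\eta$. If $z\notin S$, then $|S\cap U|\le y't$. If $z\in S$, then $|S\cap U|\le yt$. Hence, for large $t$,
$$f(S)\le\max\{1-e^{-y'},\ \omega+1-e^{-y}\}+3\eta=1-e^{-y'}+3\eta. \tag{1}$$
As $\eta\to0$, the ratio between this bound and the bound on OPT tends to $(1-e^{-y'})/(1+\omega)$. This equals $\rho_1$ for $\gamma=0$, and $\rho_3$ for $\gamma=\delta$.

In the oracle case, a query to $f$ costs one query to $g$, and $2^{n^{1/4}}\le2^t$. So the output satisfies (1) with probability $1-o(1)$, which proves (a).

In the second case of Lemma 5, every set of size at most $\beta$ satisfies (1). For small $\eta$, a ratio exceeding $\rho_1$ or $\rho_3$ by $\varepsilon$ would therefore distinguish the two cases. After scaling, $f$ is a coverage function of polynomial size. This proves (b). ∎

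The value of $z$ is chosen so that taking it and leaving it are equally good. A similar balance between one large item and many small ones appears in a knapsack contention resolution example of Goemans and Pan [5].

## 3 Approximation Algorithm

We now prove Theorem 1(c), using tools whose proofs appear later.

### 3.1 Basic Definitions and Tools

Write $f_S(T)=f(S\cup T)-f(S)$. The procedure $\mathrm{Greedy}(g,b)$ starts with $T=\emptyset$. It repeatedly examines a new element $i$ maximizing $g_T(\{i\})/s_i$, and adds it to $T$ if $s(T)+s_i\le b$. The following bound is standard [7, 12]; the Appendix includes a proof.

**Lemma 7.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $C\ne\emptyset$ satisfy $s(C)\le\sigma$. Then $T=\mathrm{Greedy}(g,b)$ satisfies*
$$g(T)\ge(1-e^{-b/\sigma})\,g(C)-\max_{i\in C}g(\{i\}).$$

Let $P$ be a set of elements with $s(P)\le1$, and let $\sigma=1-s(P)$. A random subset $A\subseteq P$ is *$(r,q)$-good* if

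- $s(A)\le\beta$ always;
- $\Pr[i\in A]=r$ for every $i\in P$;
- $\mathbb E\big[1-e^{-(\beta-s(A))/\sigma}\big]\ge q$ whenever $\sigma>0$.

Set $r_0=2\beta/(2+\beta)$. Since $\ln\frac{2+\beta}{2-\beta}>\beta$, we have $r_0>\rho_1$. The next result is proved in Sections 4 and 5.

**Theorem 8.** *Every set $P$ with sizes at most $\delta$ and $s(P)\le1$ has an $(r,q)$-good random subset, where*

*(i) $r=\min\{\rho_2,r_0\}$ and $q=\rho_1$, if $\delta\le\beta/2$;*

*(ii) $r=q=\rho_2$, if $\delta>\beta/2$ and $\beta<\frac23$;*

*(iii) $r=q=\rho(\beta,\delta)$, if $\delta>\beta/2$ and $\beta\ge\frac23$.*

### 3.2 The Algorithm

> **Algorithm 1** (with a constant parameter $K$)
>
> 1. For every $P\subseteq\Omega$ with $|P|\le K$, and every $A\subseteq P$ with $s(A)\le\beta$, compute $T=\mathrm{Greedy}(f_P,\beta-s(A))$ on the ground set $\Omega\setminus P$.
> 2. Return the best set $A\cup T$ found.

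The algorithm of [8] is essentially the case $K=6$, $\beta=\frac12$.

**Proof of Theorem 1(c).** The running time is polynomial for fixed $K$. Let $O$ be an optimal solution. Order $O$ by repeatedly taking an element of largest marginal value. Let $P$ consist of the first $\min\{K,|O|\}$ elements, and let $C=O\setminus P$. Then $f_P(\{i\})\le f(P)/K$ for all $i\in C$.

Draw $A\subseteq P$ as in Theorem 8, and let $T$ be the set computed for $(P,A)$. Let $\Delta_i$ be the marginal value of $i\in P$ over its predecessors. Submodularity gives $f(A)\ge f(\emptyset)+\sum_{i\in A}\Delta_i$, so $\mathbb E f(A)\ge rf(P)$. If $C=\emptyset$, this is already $r\cdot\mathrm{OPT}$.

Otherwise $0<s(C)\le\sigma$. Since $f(A\cup T)\ge f(A)+f_P(T)$, Lemma 7 gives
$$\mathbb E f(A\cup T)\ge\Big(r-\frac1K\Big)f(P)+q\,f_P(C)\ge\min\Big\{r-\frac1K,\ q\Big\}\cdot\mathrm{OPT}.$$
The algorithm tries every outcome of $A$, so its output is at least this good.

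In all cases $r,q\ge\rho$, and $K=\lceil1/\varepsilon\rceil$ suffices. If $\delta\le\beta/2$ and $\rho_2>\rho_1$, then $r>q=\rho_1$. A constant $K\ge1/(r-q)$ then gives ratio $\rho_1$. ∎

**Remark 9.** In cases (i) and (ii), the proof gives ratio $\min\{\rho_1,\rho_2\}-\varepsilon$. By the unconditional oracle bound of Section 2, it follows that $\rho_3\ge\min\{\rho_1,\rho_2\}$ in these cases. So $\rho_3$ matters only when $\delta>\beta/2$ and $\beta\ge\frac23$.

## 4 Fractional Packing

In this section we obtain the inclusion probabilities needed for Theorem 8. Divide all sizes by $\beta$. Items now have size at most $1/k$ and total size at most $V=1/\beta$. A set is *feasible* if its size is at most $1$.

A *fractional packing* of $P$ gives masses $x_B\ge0$ to feasible sets so that each item lies in sets of total mass exactly $1$. Let $\chi(P)$ be the minimum total mass. Call weights $w\ge0$ *admissible* if $w(B)\le1$ for every feasible $B$. Feasibility is closed under taking subsets, so LP duality gives
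$$\chi(P)=\max\{w(P): w\text{ admissible}\}.$$
Merging two items into one never decreases $\chi$.

**Theorem 10.** *If all sizes are at most $1/k$ and $s(P)\le V$, then*
$$\chi(P)\le M:=\max\Big\{V+\frac12,\ \max_{j\ge k}\frac{n_j}{j}\Big\}.$$

For $k=2$ we need the following elementary fact, proved in the Appendix.

**Lemma 11.** *Let $\ell\ge4$ be an integer. If all sizes are at most $\frac12$ and $s(P)\le(\ell+1)/3$, then $\chi(P)\le\ell/2$.*

**Proof of Theorem 10.** Suppose that the theorem fails. Choose a counterexample with the fewest items and, subject to that, the fewest distinct sizes. Let $N=|P|$ and $W=\chi(P)>M$. Since $W>1$, the set $P$ is not feasible. Also, any two items have total size above $1/k$, since otherwise we could merge them.

If $k=1$, this gives $N/2<V$, so $W\le N\le n_1$, a contradiction. Assume from now on that $k\ge2$.

Suppose that all items have the same size $a$, and let $j=\lfloor1/a\rfloor\ge k$. Then $a>1/(j+1)$, so $N\le n_j$. Using all $j$-element subsets equally gives $W\le N/j\le M$, again a contradiction. Hence the largest size $a$ and the smallest size $\tau$ satisfy $\tau<a$.

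**The weights.** Among the optimal admissible weights, let $w$ be the unique one minimizing $\sum_iw_i^2$. All weights are positive, since an item of weight zero could be deleted. We claim that
$$s_i>s_{i'}\iff w_i>w_{i'}. \tag{2}$$

First suppose that $s_i\ge s_{i'}$ and $w_i<w_{i'}$. Exchanging these two weights preserves admissibility. Indeed, the only sets that gain weight contain $i$ and not $i'$. The new weight of such a set $B$ is the old weight of $B-i+i'$, which is feasible whenever $B$ is. This contradicts the uniqueness of $w$. So weight is a non-decreasing function of size.

Next suppose that the items of some given weight have unequal sizes. Replace their sizes by their average. The weights remain admissible, because any $h$ of the new items are together at least as large as the $h$ smallest old ones. This gives a counterexample with fewer distinct sizes, and (2) follows.

**The gaps.** Fix an optimal fractional packing $x$, and call $B$ *used* if $x_B>0$. By complementary slackness, every used set has weight $1$. Write $\mathrm{gap}(B)=1-s(B)$. A used set cannot be made heavier while remaining feasible. Therefore:

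- **(E1)** If $i\notin B$, then $\mathrm{gap}(B)<s_i$.
- **(E2)** If $i\notin B$, $i'\in B$ and $s_i>s_{i'}$, then $\mathrm{gap}(B)<s_i-s_{i'}$.

The total gap is
$$\Gamma=\sum_Bx_B\,\mathrm{gap}(B)=W-s(P)\ge W-V.$$
We have $W>V+\frac12$ and $kW>n_k\ge(k+1)V-1$. Hence
$$\Gamma>\max\Big\{\frac12,\ \frac{W-1}{k+1}\Big\}. \tag{3}$$
We now show that
$$\Gamma\le\max\Big\{\frac1k,\ \frac W{2k},\ \frac{W-1}{k+1}\Big\}. \tag{4}$$

**Case 1:** $\tau\le\frac1{2k}$. There is a unique item of size $\tau$, since any two sizes sum to more than $1/k$. The used sets omitting this item have mass $W-1$, and gap below $\tau$ by (E1). Those containing it have mass $1$. Each of them omits a larger item, so it has gap below $\frac1k-\tau$ by (E2). Thus $\Gamma\le\frac1k+(W-2)\tau$, which implies (4).

**Case 2:** $\tau>\frac1{2k}$. Then $a-\tau<\frac1{2k}<\tau$. Every used set has gap below $\tau$. This follows from (E1) if the set omits an item of size $\tau$, and from (E2) otherwise. Call a set *pure* if all its items have size $a$.

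**Case 2.1:** No used set is pure. Fix an item of size $a$. The used sets omitting it have mass $W-1$, and gap below $a-\tau\le\frac1k-\tau$ by (E2). Hence
$$\Gamma\le\tau+(W-1)\Big(\frac1k-\tau\Big)=\frac1k+(W-2)\Big(\frac1k-\tau\Big).$$
This implies (4), since $0\le\frac1k-\tau\le\frac1{2k}$.

**Case 2.2:** Some used set is pure, with $j$ items. Then items of size $a$ have weight $1/j$, and every pure used set has gap $\gamma=1-ja$. Since $\gamma<\tau<a\le1/k$, we have $j\ge k$. Consequently $a\le(1-\gamma)/k$ and $\gamma<\frac1{k+1}$.

A used set that is not pure has weight $1$, so it contains fewer than $j$ items of size $a$ and omits one of them. By (E2), its gap is below $a-\tau<\frac1{2k}$. These sets have mass at least $1$, because they cover an item of size $\tau$.

If $\gamma\le\frac1{2k}$, then $\Gamma\le\frac W{2k}$. Otherwise $a-\tau<\gamma$, and
$$\Gamma\le(a-\tau)+(W-1)\gamma\le a+(W-2)\gamma\le\frac{1-\gamma}k+(W-2)\gamma.$$
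The last expression is affine in $\gamma\in[\frac1{2k},\frac1{k+1}]$. It is at most $\frac W{2k}$ at the left endpoint and equals $\frac{W-1}{k+1}$ at the right endpoint. This proves (4).

**Conclusion.** Since $1/k\le\frac12$, inequalities (3) and (4) force $\frac W{2k}>\frac12$ and $\frac W{2k}>\frac{W-1}{k+1}$. That is,
$$k<W<\frac{2k}{k-1},$$
which is impossible for $k\ge3$.

For $k=2$, we have $W>2$ and $W>n_2/2$, while $V\le(n_2+1)/3$. This contradicts Lemma 11 with $\ell=\max\{4,n_2\}$. ∎

## 5 Leaving Room for the Greedy Phase

We return to the original sizes and prove Theorem 8. The first step is to choose a random subset whose size varies little.

**Lemma 12.** *For any $0\le r\le\min\{\rho_2,r_0\}$ there is a random $A\subseteq P$ such that $s(A)\le\beta$ always, $\Pr[i\in A]=r$ for all $i\in P$, and all possible values of $s(A)$ lie in an interval of length $\delta$.*

**Proof.** Note that $1/M=\min\{\rho_2,r_0\}$. Take an optimal fractional packing $x$. Choose each set $B$ with probability $rx_B$, and $\emptyset$ with the remaining probability. By Theorem 10 this is a distribution, and it has the first two properties.

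Among all distributions with these two properties, take one minimizing $\mathbb E[s(A)^2]$. Suppose that sets $B,B'$ in its support satisfy $s(B)-s(B')>\delta$, and pick $i\in B\setminus B'$. Move a small amount of probability from $B$ to $B-i$, and the same amount from $B'$ to $B'+i$. Both properties are preserved, and $\mathbb E[s(A)^2]$ decreases. This is a contradiction. ∎

**Proof of Theorem 8.** Lemma 12 settles the case $\sigma=0$, so assume $\sigma>0$. Let $X=(\beta-s(A))/\sigma\ge0$. We need $\mathbb Ee^{-X}\le1-q$. Since $\mathbb E\,s(A)=r(1-\sigma)$, we have
$$\mathbb EX=r+\frac{\beta-r}{\sigma}. \tag{5}$$
We also use the following bound. If $X$ takes values in $[\ell,\ell+t]$, then convexity and $1-e^{-t}\ge t/(1+t)$ give
$$\mathbb Ee^{-X}\le e^{-\ell}\Big(1-\frac{\mathbb EX-\ell}{1+t}\Big). \tag{6}$$

**Case (i).** Take $A$ from Lemma 12. Set
$$Y=\frac{s(A)}\sigma,\qquad u=\frac{1-\sigma}\sigma,\qquad t=\frac\beta{2\sigma}.$$
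As $\delta\le\beta/2$, each of $X$ and $Y$ lies in an interval of length $t$. Also $\mathbb EY\le r_0u$ and $X=\beta+\beta u-Y$. The required bound $\mathbb Ee^{-X}\le e^{-\beta}$ is therefore equivalent to $\ln\mathbb Ee^Y\le\beta u$. We consider three ranges of $\sigma$.

*Suppose $\sigma\ge\frac34$.* Then $t\le2\beta/3\le r_0$, so
$$\kappa:=\frac{e^t-1}t\le\frac1{1-t/2}\le1+\frac\beta2.$$
Let $\ell\ge0$ be the smallest value of $Y$. By convexity, $\mathbb Ee^Y\le e^\ell\big(1+\kappa(\mathbb EY-\ell)\big)$. Since $\kappa\ge1$,
$$\ln\mathbb Ee^Y\le\kappa\,\mathbb EY\le\Big(1+\frac\beta2\Big)r_0u=\beta u.$$

*Suppose $\frac14\le\sigma\le\frac34$.* Hoeffding's lemma [6] gives $\ln\mathbb Ee^Y\le r_0u+t^2/8$. Since $\sigma(1-\sigma)\ge\frac3{32}$,
$$\frac{t^2}8=\frac{\beta^2}{32\sigma^2}\le\frac{\beta^2u}3\le\frac{\beta^2u}{2+\beta}=(\beta-r_0)u.$$
Adding $r_0u$ gives the required bound.

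*Suppose $\sigma\le\frac14$.* Then $1+t\ge1+2\beta\ge e^\beta$. The right side of (5) is non-increasing in $r$, and $\beta-r_0=r_0\beta/2$. Hence $\mathbb EX\ge r_0(1+t)$. Apply (6) with $\ell\ge0$ equal to the smallest value of $X$. Using $1-r_0\le e^{-\beta}$, we obtain
$$\mathbb Ee^{-X}\le e^{-\ell}\Big(1-r_0+\frac\ell{1+t}\Big)\le e^{-\beta}e^{-\ell}(1+\ell)\le e^{-\beta}.$$

**Case (ii).** Here $k=1$. If $\beta\le\frac12$, then $n_1\ge2/\beta-1\ge1+1/\beta$. If $\frac12<\beta<\frac23$, then $n_1=3>1+1/\beta$. Thus
$$r=\rho_2\le\frac1{n_1}\le\frac\beta{1+\beta}\le r_0. \tag{7}$$
Take $A$ from Lemma 12, and let $t=\beta/\sigma$. Then $X\in[0,t]$. By (5) and (7), $\mathbb EX\ge r(1+t)$. Now (6) with $\ell=0$ gives $\mathbb Ee^{-X}\le1-r$.

**Case (iii).** Here $k=1$ and $n_1=2$, so $r=\rho(\beta,\delta)\le\frac12$. For $0\le p\le\delta$, define
$$H(p)=r\,e^{-(\beta-p)/(1-p)}+(1-r)\,e^{-\beta/(1-p)}.$$
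The inequality $H(0)\le1-r$ is equivalent to $r\le\rho_1$. The inequality $H(\delta)\le1-r$ is equivalent to $r\le\rho_3$. In the variable $v=1/(1-p)$,
$$H=re^{-1+(1-\beta)v}+(1-r)e^{-\beta v},$$
which is convex. Hence $H(p)\le1-r$ on all of $[0,\delta]$.

If $s(P)\le\delta$, take $A=P$ with probability $r$, and $A=\emptyset$ otherwise. Then $\mathbb Ee^{-X}=H(s(P))\le1-r$.

Suppose now that $s(P)>\delta$, so $\sigma<1-\delta$. Partition $P$ into sets $P_1,P_2$ of sizes $a_1\ge a_2$, with $a_1$ as small as possible. If $|P_1|=1$, then $a_1\le\delta$. Otherwise $a_1\le2a_2$, since if not, moving the smallest element of $P_1$ would improve the partition. So
$$a_1\le\delta\qquad\text{or}\qquad a_1\le\tfrac23(1-\sigma).$$
In both cases $a_1\le\beta$. Let $A$ equal each of $P_1,P_2$ with probability $r$, and $\emptyset$ with probability $1-2r$.

Set $y=\frac{\beta-\delta}{1-\delta}$, $y'=\frac\beta{1-\delta}$ and $y_h=\frac{\beta-a_h}\sigma$ for $h=1,2$. We claim that $y_2\ge y_1\ge y$. This is immediate if $a_1\le\delta$. Otherwise,
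$$y_1\ge\frac23+\frac{\beta-2/3}\sigma\ge\beta\ge y.$$
Moreover,
$$y_1+y_2=1+\frac{2\beta-1}\sigma\ge1+\frac{2\beta-1}{1-\delta}=y+y'.$$
By convexity,
$$e^{-y_1}+e^{-y_2}\le e^{-y}+e^{-(y_1+y_2-y)}\le e^{-y}+e^{-y'}.$$
Finally, $e^{-\beta/\sigma}\le e^{-y'}$. Therefore
$$\mathbb Ee^{-X}\le r(e^{-y}+e^{-y'})+(1-2r)e^{-y'}=H(\delta)\le1-r.\qquad∎$$

## 6 Discussion and Future Work

We have determined the approximation threshold of monotone submodular maximization with reserved capacity for all fixed rational $\beta$ and $\delta$. In particular, the factor $3$ in the selection step of [8] is unavoidable whenever groups may exceed $m/4$ by a constant factor. For groups of size at most $m/4$, the best factor is $1/(1-e^{-1/2})$, unless P = NP. These bounds concern solutions that respect the reserve. They do not bound Group GAP algorithms that are free to fill all the bins.

Two questions remain. Can the $\varepsilon$ in Theorem 1(c) be removed for all parameters? And can the term $V+\frac12$ be dropped from Theorem 10? A positive answer to the second would show that $\rho_2$ is always the exact ratio for algorithms with unlimited time. Lemma 12 proves this whenever $\rho_2\le r_0$.

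## A Appendix

### A.1 Proofs of the Corollaries

**Proof of Corollary 2.** For $\beta=\frac12$ we have $n_j=2j+1$, so $\rho_2=k/(2k+1)$. If $\delta>\frac14$, then $\rho_2=\frac13<\rho_1$. If $\delta\le\frac14$, then $\rho_2\ge\frac25>\rho_1$. Apply Remark 9 and Theorem 1(c). ∎

**Proof of Corollary 3.** Here $k=1$. For all $j\ge1$,
$$\frac{j+1}\beta\le\frac{(j+1)(n_1+1)}2\le jn_1+1,$$
where the last step is $(j-1)(n_1-1)\ge0$. Thus $n_j\le jn_1$, and $\rho_2=1/n_1$.

If $\beta<\frac23$, then (7) gives $\rho_2\le\beta/(1+\beta)\le\rho_1$, and Remark 9 applies.

If $\beta\ge\frac23$, then $\rho_3$ is the stated expression, and $\rho_3<\frac12=\rho_2$. For $\beta\ge0.7$ we have $\rho_1>\frac12$. For $\beta<0.7$ we have $e^{\beta/(1-\beta)}<11$, so $\rho_3<\frac{10}{21}<1-e^{-2/3}\le\rho_1$. ∎

**Proof of Corollary 4.** Take a coverage instance from the proof of Theorem 1(b), scaled so that each point has value $1$. Its sizes have a polynomially bounded common denominator $D$. Let $m$ be $D$ times the number of points, and assign a different bin to each point.

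For each element $i$, create a group of $ms_i$ unit-size items. For each point covered by $i$, one of these items earns profit $1$ in that point's bin. All other profits are zero. A collection of groups can be packed exactly when its total size is at most $m$, and its best profit is the number of points it covers. The lower bound follows.

For the algorithm, suppose that all items have size $1$. The best profit of a packable collection of groups is the value of a maximum weight matching of its items to bins, since any matching extends to the remaining items. This function is computable in polynomial time, and is monotone and submodular [8]. Apply Theorem 1(c). ∎

### A.2 Some Proofs

**Proof of Lemma 6.** Let $\theta=1-1/t$ and $c=\lfloor\eta t\rfloor$. On $\{0,\dots,t\}$, define
$$\varphi(a)=\begin{cases}\theta^a&\text{if }a\le c,\\ \theta^c\big(1-(a-c)/t\big)&\text{if }a\ge c.\end{cases}$$
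This function is non-negative, decreasing and convex, and $\varphi(a)\le\theta^a$. For a uniformly random $t$-element set $Q\subseteq U$, let
$$g(S)=\min\big\{1-\eta,\ 1-\varphi(|S\cap Q|)\,\theta^{|S\setminus Q|}\big\}.$$
The second term has non-negative marginals that are non-increasing in both counts. Truncation preserves monotonicity and submodularity, so $g$ has both properties. Since $\varphi(t)\le c/t\le\eta$, we have $g(Q)=1-\eta$.

Let $g_0(S)=\min\{1-\eta,\ 1-\theta^{|S|}\}$. Then $g(S)=g_0(S)$ if $|S\cap Q|\le c$ or $|S|\ge t\ln(1/\eta)$. For any fixed smaller $S$ and large $t$,
$$\Pr[|S\cap Q|>c]\le\binom{|S|}{c+1}t^{-2(c+1)}\le\Big(\frac{\ln(1/\eta)}t\Big)^{\eta t}=o(2^{-t}).$$
Fix the algorithm's random bits and run it on $g_0$. By a union bound, with probability $1-o(1)$ the functions $g$ and $g_0$ agree on all its queries and on its output. In that event the run on $g$ is identical, and the output has the stated value bound. ∎

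**Proof of Lemma 7.** If no element of $C$ is rejected, then $T\supseteq C$ and we are done. Otherwise, let $i^*$ be the first rejected element of $C$, and let $T'$ be the current set at that time. Write $d(S)=g(C)-g(S)$. We may assume $d(T')>0$, since otherwise $g(T)\ge g(C)$.

Consider a step that examines $i\in T'\cup\{i^*\}$, with current set $S$. No element of $C\setminus S$ has been examined before this step. By submodularity and the greedy choice, $g_S(\{i\})/s_i\ge d(S)/\sigma$. Hence $d(S+i)\le e^{-s_i/\sigma}d(S)$.

Since $s(T'+i^*)>b$, these inequalities give $g(T'+i^*)\ge(1-e^{-b/\sigma})g(C)$. Finally, $g(T)\ge g(T')\ge g(T'+i^*)-g(\{i^*\})$. ∎

**Proof of Lemma 11.** If $s(P)\le1$, there is nothing to prove. Otherwise $P$ has a feasible subset of size at least $\frac23$, by the usual decreasing-order packing argument (see, e.g., [4]). Indeed, if two items exceed $\frac13$, take them. If not, add items in decreasing order until one fails to fit; that item has size at most $\frac13$.

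Removing this subset leaves total size at most $(\ell-1)/3$. This proves the case $\ell=4$, and reduces each $\ell\ge6$ to $\ell-2$.

It remains to treat $\ell=5$, where $s(P)\le2$. Merge items until any two have total size above $\frac12$. At most seven items remain.

- With at most five items, all pairs are feasible, so $\chi\le\frac52$.
- With six items, the three smallest form a feasible set. Pairs cover the other three with mass $\frac32$, so $\chi\le\frac52$.
- With seven items, any four have total size above $1$. Hence all triples are feasible, and $\chi\le\frac73$. ∎
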